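# Among Many Exponential Populations, Selection and Estimation Share n + 1 Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

One of $k$ independent exponential populations is to be selected, and its hazard rate estimated, after at most $n$ of its failures have been observed. At every parameter point, the expected hazard rate of the selected population must be no larger than under the natural rule based on $m\le n$ lifetimes per population. The sampling design, the selection rule and the estimator are otherwise free. For fixed $m,n$ and every lower semicontinuous scale invariant loss, we prove that the minimax risk converges, as $k\to\infty$, to that of an unselected sample of size $n-m+1$. An explicit procedure has this risk for every $k$. Thus the worst-case gain over sample splitting is, in the limit, exactly one observation. The limit is unchanged if the selection requirement is relaxed by a factor $o(\ln k)$, and this order is sharp. For entropy loss and $m<n$, the minimax risk is of order $1/(n-m+1+n/\ln k)$, uniformly in $m$, $n$ and $k\ge2$. When the worst population is sought and $m<n$ are fixed, sample splitting is asymptotically minimax.

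## 1. Introduction

A life test of several brands usually serves two purposes: a brand is chosen, and its failure rate is reported. The two purposes compete for the same observations. The literature on estimation after selection mostly fixes the selection rule and then compares estimators. Here we ask how accurately the selected hazard rate can be estimated by any procedure that selects well.

Let $\Pi_1,\ldots,\Pi_k$, $k\ge2$, be independent populations. The lifetimes $Y_{i1},Y_{i2},\ldots$ from $\Pi_i$ are independent and exponential with hazard rate $\sigma_i>0$. Write $\underline\sigma=(\sigma_1,\ldots,\sigma_k)$. For integers $1\le m\le n$, put
$$S_i=\sum_{j=1}^mY_{ij},\qquad Y_i=\sum_{j=1}^nY_{ij},\qquad r=n-m+1 .$$
The natural rule based on $m$ observations selects $J_m=\arg\max_iS_i$. Among permutation invariant rules based on these observations, it minimizes the expected selected hazard rate at every $\underline\sigma$ (Bahadur and Goodman [2], Lehmann [11], Eaton [7]). We take it as the benchmark for selection.

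If $\Pi_J$ is selected and $d\in[0,\infty]$ is reported, the loss is $L(d/\sigma_J)$. Throughout, $L:[0,\infty]\to[0,\infty]$ is lower semicontinuous. Let $G_j$ be a gamma variable with shape $j$ and scale $1$, and let $g_j$ be its density. The minimax risk for a single unselected sample of size $j$ is
$$\rho(j)=\min_{0\le c\le\infty}E\,L(c/G_j).\tag{1.1}$$
For the entropy loss $L(t)=t-\ln t-1$, we have $\rho(1)=\infty$ and $\rho(j)=\Psi(j)-\ln(j-1)$ for $j\ge2$, where $\Psi$ is the digamma function.

We allow general life tests. The partial sums of the lifetimes from $\Pi_i$ form a Poisson process, whose clock is the total time on test of $\Pi_i$. A *procedure* works in stages. At each stage it uses the past data, and possibly randomization, to choose a time limit and the numbers $u_1,\ldots,u_k$ of units on test. Clock $i$ then advances at speed $u_i$ until a failure occurs or the limit is reached. After finitely many stages, almost surely, the procedure reports $J$ and $d$. This covers fixed samples, censoring, elimination and adaptive allocation.

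Let $N$ be the number of observed failures of the selected population, and let $\tau$ be its total time on test. For $K\ge1$, consider the requirement
$$E_{\underline\sigma}(\sigma_J)\le K\,E_{\underline\sigma}(\sigma_{J_m})\quad\text{for all }\underline\sigma ,\tag{1.2}$$
and define
$$V_k(n,m,K)=\inf\ \sup_{\underline\sigma}E_{\underline\sigma}L(d/\sigma_J),\tag{1.3}$$
where the infimum is over all procedures that satisfy (1.2) and $N\le n$. The populations that are not selected may be sampled without limit. Our main result is that, for fixed $m$ and $n$,
$$\lim_{k\to\infty}V_k(n,m,1)=\rho(n-m+1).\tag{1.4}$$
In this sense the sample size $m$ for selection and the sample size $r$ for estimation add up to $n+1$.

Our starting point is the paper of Jha, Mahapatra and Kayal [10]. They studied the rule $J_n$ under entropy loss and stated that $(n-1)/Y_{J_n}$ is minimax, with value $\rho(n)$. Their risk calculation is for two populations. Corollary 3.1 below shows that this value cannot hold for large $k$. Sackrowitz and Samuel-Cahn [14] used the gap between the two largest observations to estimate the selected exponential mean when $n=1$, and our pivot extends that idea. The same authors [15] obtained minimax results from product priors. Vellaisamy [17] and Misra et al. [13] derived improved estimators of a selected gamma scale parameter. Cohen and Sackrowitz [3] treated selection and estimation as a single decision problem.

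Sample splitting (Cox [5]) selects with $m$ observations and estimates with the other $n-m$. Cohen and Sackrowitz [4] improved such estimators by conditioning on a sufficient statistic. Fithian et al. [8] proved a general inadmissibility result for tests based on splitting, and Tian and Taylor [16] studied randomized selection. Masihuddin and Misra [12] obtained a minimax estimator in a two-stage design with two normal populations. Conditional and unconditional confidence intervals for a selected normal mean are studied in [1, 9, 19]. These works do not determine how much can be gained over splitting in the worst case when the selection rule may also be changed. Equation (1.4) answers this question for many exponential populations.

Section 2 constructs the optimal procedure. Section 3 proves (1.4), with versions for confidence intervals and for a bound on $E(N)$. Section 4 lets $m$, $n$ and $k$ vary together. Section 5 treats the worst population. Exact risk values are given in Section 6, and Section 7 concludes.

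## 2. Some Inadmissibility Results

In this section $J=J_m$. Let $b=\max_{i\ne J}S_i$ be the score of the runner-up, and define
$$T=\min(S_J-b,\;Y_{Jm})+\sum_{j=m+1}^nY_{Jj}.\tag{2.1}$$

**Theorem 2.1.** *For all $k\ge2$, $1\le m\le n$ and $\underline\sigma$, the variable $\sigma_JT$ is distributed as $G_r$ and is independent of $(J,b)$. Hence, if $c$ attains the minimum defining $\rho(r)$, the estimator $c/T$ has constant risk $\rho(r)$.*

**Proof:** Fix $i$. Condition on the other populations and on $Y_{i1},\ldots,Y_{i,m-1}$. Put
$$a=\Big(\max_{l\ne i}S_l-\sum_{j<m}Y_{ij}\Big)_+ .$$
Up to a null set, $\{J=i\}=\{Y_{im}>a\}$. Given this event, $Y_{im}-a$ is exponential with rate $\sigma_i$, by lack of memory, and it equals $\min(S_i-b,Y_{im})$. The remaining $n-m$ lifetimes are independent of it and of the conditioning. So $\sigma_iT$ has the conditional distribution of $G_r$. ∎

**Remark 2.1.** Under entropy loss,
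$$\rho(j)-\rho(j+1)=\sum_{l\ge2}\frac1{l\,j^l},\qquad j\ge2 .$$
Thus $\rho$ is strictly decreasing and convex on $\{2,3,\ldots\}$. The series lies between $1/(2j(j+1))$ and $1/(2j(j-1))$, and $\rho(j)\to0$. Summing gives
$$\frac1{2j}\le\rho(j)\le\frac1{2(j-1)},\qquad j\ge2.\tag{2.2}$$
For $m<n$, every splitting estimator $c/(Y_J-S_J)$ has risk at least $\rho(r-1)$. It is therefore inadmissible, being dominated by $(r-1)/T$.

The estimator $(r-1)/T$ can be replaced by a corrected form of the estimator in [10]. The construction follows Cohen and Sackrowitz [4]. Let $F_j(p)$ be the probability that a binomial $(j,p)$ variable is at most $m-1$.

**Theorem 2.2.** *Let $m<n$. The estimator*
$$\delta^*=\frac{n-1}{Y_J}\cdot\frac{F_{n-2}(b/Y_J)}{F_{n-1}(b/Y_J)}$$
*satisfies $E(\delta^*\mid J)=\sigma_J$, and its entropy risk is at most $\rho(r)$ for all $k$ and $\underline\sigma$.*

**Proof:** Condition on $J=i$ and on $b$. The sample from $\Pi_i$ is then restricted to $\{S_i>b\}$, and $Y_i$ is complete and sufficient for $\sigma_i$. Before this restriction, the first $n-1$ partial sums are, given $Y_i=y$, uniform order statistics on $(0,y)$. So the conditional density of $Y_i$ is proportional to $f_n(y)e^{-\sigma_iy}$ on $y>b$, where, for $j\ge m$,
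$$f_j(y)=\frac{y^{j-1}F_{j-1}(b/y)}{(j-1)!}=\sum_{l=0}^{m-1}\frac{b^l(y-b)^{j-1-l}}{l!\,(j-1-l)!}.$$
We have $f_n'=f_{n-1}$ and $f_n(b)=0$. Integration by parts shows that $\delta^*=f_n'(Y_i)/f_n(Y_i)$ has conditional mean $\sigma_i$. By Theorem 2.1, so does $(r-1)/T$. Completeness gives $\delta^*=E[(r-1)/T\mid J,b,Y_J]$. The loss is convex in $d$, so Jensen's inequality gives the risk bound. ∎

## 3. A Minimaxity Result

**Theorem 3.1.** *Fix $1\le m\le n$ and the loss $L$.*

*(i) If $1\le K_k=o(\ln k)$, then $V_k(n,m,K_k)\le\rho(r)$ for every $k$, and*
$$\lim_{k\to\infty}V_k(n,m,K_k)=\rho(r).$$

*(ii) If $K\ge2+\ln k$, then $V_k(n,m,K)=\rho(n)$.*

For the lower bounds, let $\sigma_1,\ldots,\sigma_k$ be independent with a common prior density $\pi$. In each stage of a procedure, the likelihood gains a factor $\sigma_i$ for a failure of $\Pi_i$ and a factor $e^{-\sigma_it}$ for an advance $t$ of its clock. All other factors are free of $\underline\sigma$. Since $J$ is determined by the data and the randomization, the posterior density of $\sigma_J$ is proportional to
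$$\pi(\sigma)\,\sigma^Ne^{-\sigma\tau}.\tag{3.1}$$
This is the familiar fact that selection does not alter a posterior (see [6, 15]).

We may continue to observe the selected population after $J$ and $d$ have been fixed. This changes neither the risk nor (1.2). So, when $N\le n$, we may assume that $N=n$ and $\tau=Y_J$. We also use repeatedly that, if the ratio of two densities is nondecreasing, the first is stochastically larger.

For an interval $I\subset(0,\infty)$, put
$$\rho(j,I)=\min_{0\le c\le\infty}E[L(c/G_j);\,G_j\in I].$$
This minimum and the one in (1.1) are attained, because the expectations are lower semicontinuous in $c$ by Fatou's lemma. Write $I_H=[1/H,H]$.

**Lemma 3.1.** *(i) If the intervals $I$ increase to $(0,\infty)$, then $\rho(j,I)\uparrow\rho(j)$.*

*(ii) Let $x>0$ be determined by the data. If the posterior density of $x\sigma_J$ is at least $a\,g_j$ on $I$, where $a>0$, then the posterior expected loss is at least $a\,\rho(j,I)$.*

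**Proof:** In (i), the minimizers converge along a subsequence to some $c\in[0,\infty]$. Fatou's lemma gives $\lim\rho(j,I)\ge EL(c/G_j)\ge\rho(j)$, and the reverse inequality is clear. For (ii), write $d/\sigma_J=xd/(x\sigma_J)$. ∎

The main step is the choice of prior. For large $\sigma_i$, the probability that $S_i>1$ is of order $\sigma_i^{m-1}e^{-\sigma_i}$. We divide the invariant measure $d\sigma/\sigma$ by this quantity and get $\sigma^{-m}e^{\sigma}d\sigma$. (Division by a selection probability also occurs in Yekutieli [18].) This prior has just enough good populations for $J_m$ to find one, so every competitor must find one too. Moreover, it turns (3.1) into a gamma density of shape $N-m+1$. A small extra power of $\sigma$ will accommodate the factor $K_k$.

**Lemma 3.2.** *Fix $n'\ge m$, $H>1$, $0<\eta<1$ and a sequence $K_k=o(\ln k)$. For all large $k$ there is a prior with the following property. Let a procedure satisfy $N\ge m$ and (1.2) with $K=K_k$, and put $x=\tau-1$. Then, with probability at least $1-\eta$, one of the following holds:*

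- *$N>n'$;*
- *$x>0$, and the posterior density of $x\sigma_J$ is at least $(1-\eta)g_{N-m+1}$ on $I_H$.*

**Proof:** Choose $\Delta\in(0,1]$ so small that $g_{j+\Delta}\ge(1-\eta)g_j$ on $I_H$ for $1\le j\le n'$. Let $c_1>0$ be the probability of $[1,2]$ under the density proportional to $\sigma^{n'}e^{-\sigma/H}$ on $[1,\infty)$. Put $\epsilon=c_1\eta/(2e^2)$, and take
$$\pi(\sigma)=\frac\epsilon k\,\sigma^{\Delta-m}e^{\sigma},\qquad1\le\sigma\le B,$$
where $B$ makes the integral equal to one. Since $k\pi(\sigma)\le e^\sigma$, we have $B\ge\ln k$.

*Step 1: the benchmark selects a bounded hazard rate on average.* We use $P(G_m>u)\ge u^{m-1}e^{-u}/\Gamma(m)$. For $1\le t\le B$ it gives
$$kP(S_i>1+1/t)\ge\frac{\epsilon}{\Gamma(m)}\int_1^t\sigma^{\Delta-1}e^{-\sigma/t}d\sigma\ge c_2(t^\Delta-1),$$
where $c_2=\epsilon/(e\Delta\Gamma(m))$. Let $X=\max_iS_i-1$. The $S_i$ are independent under the prior, so
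$$P(X\le1/t)\le\exp\{-c_2(t^\Delta-1)\},\qquad1\le t\le B.$$

Given $S_1,\ldots,S_k$, the density of $u=\sigma_{J_m}-1$ is proportional to $(1+u)^\Delta e^{-uX}$ on $[0,B-1]$. If $X>0$, its ratio to $u^\Delta e^{-uX}$ is nonincreasing, so its mean is at most $(1+\Delta)/X\le2/X$. In all cases its mean is at most $B$. Therefore
$$E\sigma_{J_m}\le1+2E\min(B,1/X_+)\le3+2\int_1^\infty e^{-c_2(t^\Delta-1)}dt=:C,$$
and $C$ does not depend on $k$. Integrating (1.2) against the prior gives
$$E\sigma_J\le CK_k=o(B).\tag{3.2}$$

*Step 2: $x$ is not too small.* By (3.1), the posterior density of $\sigma_J$ is proportional to
$$\sigma^{N-m+\Delta}e^{-\sigma x},\qquad1\le\sigma\le B.\tag{3.3}$$
If $x<H/B$, this is stochastically larger than the density proportional to $e^{-\sigma H/B}$ on $[0,B]$. The latter has mean $c_3B$, where $c_3>0$ depends only on $H$. By (3.2),
$$P(x<H/B)\le\frac{CK_k}{c_3B}\le\frac\eta2$$
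for all large $k$, uniformly over the procedures.

*Step 3: $x$ is not too large.* If $x>1/H$ and $N\le n'$, then (3.3) is stochastically smaller than the density that defines $c_1$. Hence
$$c_1P(x>1/H,\ N\le n')\le P(\sigma_J\le2)\le P(\min_i\sigma_i\le2)\le\epsilon e^2=c_1\eta/2 .$$

So, with probability at least $1-\eta$, either $N>n'$, or $N\le n'$ and $H/B\le x\le1/H$. In the second case, the posterior density of $x\sigma_J$ is $g_{N-m+1+\Delta}$ restricted to $[x,xB]$ and renormalized. This interval contains $I_H$, and renormalizing only increases the density. The choice of $\Delta$ completes the proof. ∎

**Proof of Theorem 3.1:** (i) The upper bound is Theorem 2.1. For the lower bound, take $N=n$ and apply Lemma 3.2 with $n'=n$. By Lemma 3.1(ii), for large $k$ every procedure in (1.3) has Bayes risk at least $(1-\eta)^2\rho(r,I_H)$. Its maximum risk is no smaller. Now let $\eta\to0$ and $H\to\infty$.

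(ii) Suppose that $\sigma_1$ is the smallest hazard rate, and let $l$ maximize $Y_{i1}$ over $i\ge2$. Given $Y_{21},\ldots,Y_{k1}$, the rule $J_1$ selects $l$ with probability at most $\sigma_1Y_{l1}$. Thus
$$E_{\underline\sigma}\sigma_{J_1}\le\sigma_1+\sigma_1E_{\underline\sigma}\max_{i\ge2}(\sigma_iY_{i1})\le(2+\ln k)\,\sigma_1 .$$
So $J_1$ satisfies (1.2), and Theorem 2.1 with $m=1$ gives the risk $\rho(n)$.

Conversely, take any procedure with $N=n$, and let the $\ln\sigma_i$ be independent and uniform on $[-a,a]$. The posterior density of $Y_J\sigma_J$ is $g_n$ restricted to $[Y_Je^{-a},Y_Je^{a}]$ and renormalized. As $a\to\infty$, with probability tending to one, $|\ln Y_i|\le a-\ln H$ for all $i$. On that event the interval contains $I_H$. Lemma 3.1 now gives
$$V_k(n,m,K)\ge\rho(n)\quad\text{for all }k,m,K.\tag{3.4}$$
This proves (ii). ∎

The procedure of Theorem 2.1 uses the rule $J_m$ itself. Taking $m=n$ gives the limit in the classical setting.

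**Corollary 3.1.** *Fix $n$, observe $n$ lifetimes from each population, and select by $J_n$. The minimax risk for $\sigma_{J_n}$ is at most $\rho(1)$ for every $k$, and tends to $\rho(1)$ as $k\to\infty$.*

The limit is $1/2$ for $L(t)=(1/t-1)^2$, the scale invariant squared error for the mean life. It is $\pi^2/6$ for $L(t)=(\ln t)^2$, and it is infinite for entropy loss.

Next, let $\ell$ be the length of the shortest interval that contains $\ln G_r$ with probability $1-\alpha$, where $0<\alpha<1$. Theorem 2.1 gives a confidence interval $[d_1,d_2]$ for $\sigma_J$ with $\ln(d_2/d_1)=\ell$. Its coverage is exactly $1-\alpha$, even conditionally on $J$. Asking only for unconditional coverage does not reduce the limiting worst-case length.

**Corollary 3.2.** *Fix $1\le m\le n$ and let $K_k=o(\ln k)$. For each $k$, let a procedure satisfy $N\le n$ and (1.2) with $K=K_k$. Suppose that it reports an interval with $P_{\underline\sigma}(d_1\le\sigma_J\le d_2)\ge1-\alpha$ for all $\underline\sigma$. Then*
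$$\liminf_{k\to\infty}\ \sup_{\underline\sigma}E_{\underline\sigma}\ln(d_2/d_1)\ge\ell .$$

**Proof:** The density $\varphi$ of $\ln G_r$ is strictly log-concave, so the shortest interval is $\{\varphi\ge\lambda\}$ for some $\lambda>0$. Every interval $Q$ therefore satisfies
$$P(\ln G_r\notin Q)+\lambda|Q|\ge\alpha+\lambda\ell .$$
Apply Lemma 3.2 with $N=n'=n$, and take $Q=[\ln(xd_1),\ln(xd_2)]$. On the event of that lemma, the posterior probability of noncoverage is at least $P(\ln G_r\notin Q)-\eta-P(G_r\notin I_H)$. Averaging over the data gives
$$\alpha+\lambda E\ln(d_2/d_1)\ge(1-\eta)\{\alpha+\lambda\ell-\eta-P(G_r\notin I_H)\}.$$
Let $\eta\to0$ and $H\to\infty$. ∎

Under entropy loss, the failures need only be limited on average.

**Theorem 3.2.** *For entropy loss and fixed $1\le m<n$, Theorem 3.1(i) remains true when $N\le n$ is replaced by the weaker condition that $E_{\underline\sigma}N\le n$ for all $\underline\sigma$.*

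**Proof:** Only the lower bound needs proof. Put $\lambda=\rho(r)-\rho(r+1)>0$ and $M=\rho(r)+\lambda n$. For $j\ge0$, let $j^*=\max(j,m)-m+1$. Then
$$\rho(j^*)+\lambda j\ge M.$$
For $j>m$ this follows from the convexity of $\rho$. For $j\le m$ it holds because $\rho(1)=\infty$.

Fix an integer $n'\ge M/\lambda$ and a number $M'\in(0,M)$. By Lemma 3.1(i), there is an $H$ such that, for all small $\eta$,
$$(1-\eta)\rho(j^*,I_H)+\lambda j\ge M',\qquad0\le j\le n'.$$
Continue to observe the selected population until it has $\max(N,m)$ failures, and apply Lemma 3.2 to the extended procedure. On the event of that lemma, the posterior expected loss plus $\lambda N$ is at least $M'$. This includes the case $N>n'$, where $\lambda N\ge M$. Elsewhere the sum is nonnegative. Since $EN\le n$, the Bayes risk is at least $(1-\eta)M'-\lambda n$. Let $\eta\to0$ and $M'\to M$. ∎

## 4. Bounds for All Sample Sizes

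In this section the loss is the entropy loss, and $V_k(n,m)=V_k(n,m,1)$. The next theorem shows how large $k$ must be, relative to the sample sizes, for (1.4) to apply.

**Theorem 4.1.** *Let $1\le m<n$ and $k\ge2$.*

*(i) For every $\eta\in(0,1)$ there is a number $\Lambda$, depending only on $\eta$, such that*
$$(1-\eta)\rho(r)\le V_k(n,m)\le\rho(r)\qquad\text{whenever }\ r\ln k\ge\Lambda n .$$

*(ii) There are absolute constants $c,C>0$ such that*
$$\frac{c}{r+n/\ln k}\le V_k(n,m)\le\frac{C}{r+n/\ln k}.$$

In particular, $V_k(n,m)/\rho(r)$ tends to one if $r\ln k/n\to\infty$, and to zero if $r\ln k/n\to0$. We first need a uniform form of Lemma 3.1(i). Put $I_{r,H}=[re^{-H/\sqrt r},\,re^{H/\sqrt r}]$.

**Lemma 4.1.** *As $H\to\infty$, $\ \inf_{r\ge2}\rho(r,I_{r,H})/\rho(r)\to1$.*

**Proof:** By Lemma 3.1(i), it suffices to consider sequences along which both $r$ and $H$ tend to infinity. Then $Z_r=\sqrt r\ln(G_r/r)$ converges in law to a standard normal $Z$, and we may assume that the convergence is almost sure. Write the minimizer in $\rho(r,I_{r,H})$ as $re^{t_r/\sqrt r}$. Along a subsequence, $t_r\to t\in[-\infty,\infty]$, and
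$$rL\big(e^{(t_r-Z_r)/\sqrt r}\big)\to(t-Z)^2/2 .$$
Fatou's lemma gives $\liminf r\rho(r,I_{r,H})\ge1/2$. By (2.2), $r\rho(r)\to1/2$. ∎

**Proof of Theorem 4.1:** (i) The upper bound is Theorem 2.1. For the lower bound, take $N=n$. Fix $H>0$ and $\epsilon\in(0,1]$. Put
$$A=m(1+r^{-1/2}),\qquad w=\max(\sqrt m,\ m/\sqrt r),$$
and use the prior
$$\pi(\sigma)=\frac{\epsilon\,\Gamma(m)}{k}\,\sigma^{-m}e^\sigma=\frac{\epsilon}{k\,\sigma g_m(\sigma)},\qquad A\le\sigma\le B.$$
Again $B$ is determined by normalization. Let $D=(B-A)/w$. We use Stirling's bound $\Gamma(j)\le e\,j^{j-1/2}e^{-j}$ for $j\ge1$.

*Step 1: $D$ is large.* For $\sigma\ge m$ we have $k\pi(\sigma)\le e\,m^{-1/2}e^{(\sigma-m)^2/(2m)}$. With $z=(B-m)/\sqrt m$, integration gives $k\le e\,z\,e^{z^2/2}\le e^{1+z^2}$. Since $A-m\le w$ and $w^2/m\le n/r$,
$$r\ln k/n\le1+(D+1)^2.\tag{4.1}$$
So $D$ can be made as large as we wish by the choice of $\Lambda$. Assume $D\ge2$.

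*Step 2: the benchmark.* The marginal density of $S_i$ at $1+s$, $s>0$, is
$$\frac\epsilon k\,(1+s)^{m-1}e^{-As}\,\frac{1-e^{-(B-A)s}}{s}.$$
For $1/(w\sqrt D)\le s\le1/w$, we have $(B-A)s\ge1$ and
$$(m-1)\ln(1+s)-As\ge-(A-m+1)s-ms^2/2\ge-5/2 .$$
On this range the density is therefore at least $\epsilon e^{-3}/(ks)$. Hence $X=\max_iS_i-1$ satisfies
$$P\big(X\le1/(w\sqrt D)\big)\le\exp(-\epsilon e^{-3}\ln\sqrt D)\le D^{-\epsilon/41}.$$
Given the $S_i$ with $X>0$, the variable $\sigma_{J_m}-A$ is exponential with rate $X$, restricted to $[0,B-A]$. Its mean is at most $1/X$. Using (1.2) with $K=1$, we obtain
$$E(\sigma_J-A)\le w\sqrt D+(B-A)D^{-\epsilon/41}\le2(B-A)D^{-\epsilon/41}.\tag{4.2}$$

Now put
$$x=Y_J-1,\qquad x_0=re^{H/\sqrt r}/B,\qquad x_1=re^{-H/\sqrt r}/A .$$
The posterior density of $\sigma_J$ is proportional to $\sigma^{r-1}e^{-\sigma x}$ on $[A,B]$. If $x_0\le x\le x_1$, then $[xA,xB]\supset I_{r,H}$, so the posterior expected loss is at least $\rho(r,I_{r,H})$. It remains to bound the probabilities of $x<x_0$ and $x>x_1$.

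*Step 3: the event $x<x_0$.* Since $A/(B-A)\le2\sqrt r/D\le\sqrt r$, we have $(B-A)/B\ge1/(2\sqrt r)$. Thus
$$(A+B)/2\le B\big(1-1/(4\sqrt r)\big).$$
The posterior is stochastically decreasing in $x$. So, for $x\le x_0$, it gives the event $\{\sigma_J\ge(A+B)/2\}$ probability at least
$$c_H=\inf_{r\ge2}P\Big(1-\frac1{4\sqrt r}\le\frac{G_r}{re^{H/\sqrt r}}\le1\Big).$$
Each of these probabilities is positive, and they converge to $P(H-1/4\le Z\le H)>0$. Hence $c_H>0$, and (4.2) gives
$$P(x<x_0)\le4D^{-\epsilon/41}/c_H.\tag{4.3}$$

*Step 4: the event $x>x_1$.* The density $g_n$ is a convolution of $g_m$ with a probability density, so $\sup g_n\le\sup g_m\le e\,g_m(m)$. Given $\sigma_i=\sigma$, the density of $Y_i$ at $y$ is therefore
$$(\sigma/m)^ne^{-(\sigma-m)y}\,m\,g_n(my)\le e\,m\,g_m(m)\,(\sigma/m)^ne^{-(\sigma-m)y}.$$
Integrate over $y>1+x_1$ and then against $k\pi$. Use $\sigma-m\ge m/\sqrt r$, and put $\kappa=mx_1$. This gives
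$$kP(Y_i>1+x_1)\le e\epsilon\int_A^B\frac{(\sigma/m)^{r-1}e^{-(\sigma-m)x_1}}{\sigma-m}\,d\sigma\le e\epsilon\sqrt r\,\Gamma(r)\,e^{\kappa}\kappa^{-r}.$$
Here $\kappa=re^{-v}$ with $0\le v\le(H+1)/\sqrt r$. By the union bound and Stirling's bound,
$$P(x>x_1)\le e^2\epsilon\exp\{r(v-1+e^{-v})\}\le e^2\epsilon\,e^{(H+1)^2/2}.\tag{4.4}$$

Choose $H$ by Lemma 4.1 so that $\rho(r,I_{r,H})\ge(1-\eta/3)\rho(r)$ for all $r\ge2$. Next choose $\epsilon$ so that the bound in (4.4) is at most $\eta/3$. Finally, by (4.1), choose $\Lambda$ so that $D\ge2$ and the bound in (4.3) is at most $\eta/3$. The Bayes risk is then at least $(1-\eta)\rho(r)$.

(ii) Let $\Lambda\ge1$ correspond to $\eta=1/2$ in (i). If $\ln k\le\Lambda$, the lower bound follows from (3.4) and (2.2). Otherwise put
$$r'=\max(r,\lceil\Lambda n/\ln k\rceil)\le n,\qquad m'=n+1-r'\le m .$$
By the optimality of $J_m$ quoted in Section 1, $E_{\underline\sigma}\sigma_{J_m}\le E_{\underline\sigma}\sigma_{J_{m'}}$ for all $\underline\sigma$. Hence
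$$V_k(n,m)\ge V_k(n,m')\ge\frac{\rho(r')}2\ge\frac1{4(r+\Lambda n/\ln k)}.$$

For the upper bound, we always have $V_k(n,m)\le\rho(r)\le1/r$. Let $q=\lceil\ln k\rceil\le3\ln k$. If $n<4q$, then $n/\ln k\le12$, and this bound suffices.

If $n\ge4q$, select by $J_m$ and report $n/Y_{J_m}$. With $U_i=\sigma_iY_i/n$, the loss is at most $\max_i(U_i-1)^2/U_i$. Bernstein's inequality gives $\|U_1-1\|_{4q}^2\le C'q/n$ for an absolute constant $C'$. Also $EU_1^{-2q}=\prod_{j=1}^{2q}n/(n-j)\le2^{2q}$. So the risk is at most
$$k^{1/q}\,\|U_1-1\|_{4q}^2\,\|1/U_1\|_{2q}\le6eC'\,\frac{\ln k}{n}.$$
The smaller of this bound and $1/r$ has the required order. ∎

## 5. Selecting the Worst Population

The extra observation depends on the direction of selection. Let $W_m=\arg\min_iS_i$ be the natural rule for finding the shortest mean life. The loss $L$ is again arbitrary.

**Theorem 5.1.** *Fix $1\le m<n$ and $K\ge1$. Consider the procedures with $N\le n$ and*
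$$E_{\underline\sigma}(1/\sigma_J)\le K\,E_{\underline\sigma}(1/\sigma_{W_m})\quad\text{for all }\underline\sigma .$$
*Their minimax risk tends to $\rho(n-m)$ as $k\to\infty$. Sample splitting has this risk for every $k$.*

**Proof:** The last statement is immediate. For the lower bound, take $N=n$ and $\pi(\sigma)=m\sigma^{-m-1}$ on $[1,\infty)$. Given the $S_i$, with minimum $s$, the density of $\sigma_{W_m}$ is proportional to $\sigma^{-1}e^{-\sigma s}$. So the conditional mean of $1/\sigma_{W_m}$ is at most
$$\min\Big\{1,\ \Big(\int_1^\infty\sigma^{-1}e^{-\sigma s}d\sigma\Big)^{-1}\Big\},$$
which tends to zero with $s$. Since $\min_iS_i\to0$ in probability, $E(1/\sigma_J)\to0$ uniformly over the procedures.

By (3.1), the posterior density of $\sigma_J$ is proportional to $\sigma^{n-m-1}e^{-\sigma Y_J}$ on $[1,\infty)$. If $Y_J>1/H$, the posterior mean of $1/\sigma_J$ is at least its value at $Y_J=1/H$, which is a positive constant. Hence $P(Y_J>1/H)\to0$. If $Y_J\le1/H$, the posterior density of $Y_J\sigma_J$ is at least $g_{n-m}$ on $I_H$. Lemma 3.1 completes the proof. ∎

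## 6. Numerical Comparisons

The best splitting estimator and the estimator $c/T$ have constant risks $\rho(n-m)$ and $\rho(n-m+1)$. The values below therefore hold for all $k$ and $\underline\sigma$, and no simulation is needed. Both procedures select the same population.

**Table 6.1: $n=5$**

| $m$ | Entropy loss, splitting | Entropy loss, $c/T$ | Loss $(1/t-1)^2$, splitting | Loss $(1/t-1)^2$, $c/T$ |
|---|---|---|---|---|
| 1 | 0.1575 | 0.1198 | 1/5 | 1/6 |
| 2 | 0.2296 | 0.1575 | 1/4 | 1/5 |
| 3 | 0.4228 | 0.2296 | 1/3 | 1/4 |
| 4 | $\infty$ | 0.4228 | 1/2 | 1/3 |
| 5 | no data left | $\infty$ | no data left | 1/2 |

For $m=1$, selection costs nothing. For $m=n-1$, the extra observation makes an infinite entropy risk finite. By Theorem 3.1, no entry in the $c/T$ columns can be replaced by a smaller bound valid for all $k$ and $\underline\sigma$, using procedures that satisfy (1.2) with $K=1$ and $N\le5$.

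## 7. Conclusion

Among many exponential populations, selecting as well as the natural rule with $m$ observations costs $m-1$ of the selected population's failures in the minimax sense. The remaining $n-m+1$ can be recovered as an exact gamma pivot. For fixed sample sizes, no censoring, randomization or sequential design lowers the limiting minimax risk. Under entropy loss with $m<n$, the pivot is asymptotically optimal whenever $(n-m+1)\ln k/n\to\infty$.

The exact lower bound is asymptotic in $k$, and for a given $k$ Theorem 4.1 determines the entropy risk only up to constants. Also, (1.2) compares selection rules at every parameter point. The trade-off under a purely worst-case selection requirement, such as an indifference zone condition, is not determined here.
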